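# Estimation of the Number of Operating Sensors from Anonymous Energy-Level Reports

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper asks whether a mobile access point can count sensors whose packets carry an energy level but no ID. We assume that senders are drawn uniformly at random, that each packet reports the exact level of its sender and lowers it by one unit, and that no battery runs out. The initial levels are arbitrary and unknown. We show that the number $N$ of sensors can be estimated consistently, uniformly over the initial levels, if and only if the number $n$ of packets grows faster than $N^{6/7}$. We also find the exact constant. Over networks with $N\ge N_0$, where $n^{1+\eta}\le N_0=o(n^{7/6})$ for a fixed $\eta>0$, the minimax mean squared error for $1/N$ is asymptotic to $4(3\pi)^{-2/3}n^{-7/3}$. It is attained by an explicit estimator.

**Index Terms:** sensor networks, anonymous data collection, population size estimation, minimax risk, estimating functions.

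## I. INTRODUCTION

### A. The Problem and Its Setting

Budianu, Ben-David and Tong [1] estimate the number of operating sensors from packets collected at random by a mobile access point (AP). Their packets have two fields, an ID and an energy level. Repeated IDs reveal $N$ once $n\gg\sqrt N$. The energy field is used to build a histogram, and its variation during the collection is a complication to be corrected for.

We ask what happens when the ID field is removed. If the levels were constant, nothing could be learned about $N$, because duplicating every sensor would leave the law of the reports unchanged. But transmitting costs energy. The collection disturbs the network, and it disturbs a small network more than a large one.

The difficulty is that the initial levels are unknown. They may be concentrated, spread over a huge range, or highly irregular. The AP cannot tell whether two reports came from the same sensor. It is not clear that any sample of size $o(N)$ works for all initial levels.

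### B. Summary of Results

Under uniform access, unit cost per packet and no battery exhaustion, the worst-case threshold is $n\asymp N^{6/7}$. For sample sizes above this threshold and polynomially smaller than $N$, we determine the minimax mean squared error for $1/N$ with its leading constant. We also obtain the constant when the sensors start on at most about $\gamma n^{1/3}$ distinct levels, for every $\gamma>0$.

The estimator solves a linear or quadratic equation. It needs no information about the initial levels. The lower bound uses small random perturbations of a sine-squared energy profile, which in the unrestricted problem occupies about $2.97\,n^{1/3}$ levels.

### C. Related Work and Organization

With IDs, the problem is classical capture–recapture. See [1], [2], and the recent general treatment of Chatterjee, Diaconis and Holmes [3]. Bellovin [4] counted hosts behind an address translator from per-host packet counters, by isolating the packets of each host. In our hardest networks, each level is shared by many sensors and most sensors are never heard, so isolation is not available. The deinterleaving results of [5] concern long observations of sources with disjoint alphabets.

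The closest statistical idea is the change-in-ratio method, which infers the size of a population from the effect of known removals on its class proportions; see Udevitz and Pollock [6]. That work treats a fixed number of classes. Berchenko [7] recently identified an $N^{2/3}$ detection boundary in depletion models with a nuisance parameter. Both rest on a trend in the data. With an unrestricted number of classes we need a second source of information, the order in which adjacent levels are reported. Its scale is the one at which sampling with and without replacement separate [8]. We know of no earlier rate, upper or lower, for the problem studied here.

Several ingredients are borrowed. Quadratic moment conditions that remove individual effects are familiar from dynamic panels [9]. The sine-squared density is the classical minimizer of Fisher information on an interval [10]. We also use the martingale inequalities of [11], [12], the van Trees inequality [13], and Stein's integration by parts [14].

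Section II gives the model and Section III the estimator. Section IV states the performance results, Section V evaluates the constants, and Section VI concludes. The two main proofs are in the Appendix.

## II. THE MODEL

Each of $N$ sensors has an integer energy level. In slot $t=1,\dots,n$, a sensor is chosen uniformly, independently of the past. It reports its current level $Y_t$, and its level then drops by one. The AP observes only $Y_1,\dots,Y_n$.

Levels range over $\mathbb Z$, so $N$ stays constant. Finite batteries are discussed in Section IV-B. After a change of sign, the model also describes packet counters that have unknown initial values and do not wrap around.

Put $\theta=1/N$. The *profile* $p_t(k)$ is the fraction of sensors at level $k$ just before slot $t$. It is also the conditional law of $Y_t$ given the earlier reports. Let $\delta_k$ be the unit vector at $k$, and let $(\nabla f)_k=f_{k+1}-f_k$. If the initial profile is $\mu$, then

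$$p_t=\mu+\theta D_t,\qquad D_t\triangleq\nabla\sum_{s<t}\delta_{Y_s}.\tag{1}$$

The vector $D_t$ is observed, while $\mu$ and $\theta$ are unknown.

The symbols $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ refer to $\ell^2(\mathbb Z)$, on which $\nabla$ has norm at most 2. We fix $\eta\in(0,1/6)$ and write

$$\bar\theta=n^{-1-\eta},\qquad L=\log n .$$

All asymptotics are as $n\to\infty$, uniformly over the networks considered. The notation $\tilde O$ hides fixed powers of $L$. An event is *negligible* if its probability is $O(e^{-cL^2})$ for some $c>0$. The random variables below are bounded by powers of $n$, so negligible events do not affect our moment estimates.

## III. ESTIMATION WITHOUT SENSOR IDS

### A. Motivation: Two Sources of Information

The following heuristic explains the exponent; it is not used in the proofs. Suppose that $\mu$ is a smooth bump on $W$ levels.

The mean level falls by $n/N$ during the collection, and it can be measured with error about $W/\sqrt n$. This *drift* is visible when $n\gg(NW)^{2/3}$.

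In addition, about $n^2/(2N)$ pairs of packets share a sender and show a level $k+1$ followed by $k$. They are hidden among roughly $n^2/W$ accidental pairs of adjacent levels, which occur in both orders. The excess of *descending pairs* is visible when $n\gg N/\sqrt W$.

Drift works for narrow profiles, and descending pairs work for wide ones. The two requirements meet at $W=N^{2/7}$ and $n=N^{6/7}$.

### B. Background: Martingale Estimates

Define

$$d=\nabla\mu,\qquad \xi_t=\delta_{Y_t}-p_t,\qquad X_t=\sum_{s<t}\xi_s .$$

The $\xi_t$ are martingale differences with $\|\xi_t\|^2\le2$. For any $f$ determined by the past,

$$\mathbb E[\langle f,\xi_t\rangle^2\mid Y_1,\dots,Y_{t-1}]\le\sum_kp_t(k)f_k^2.\tag{2}$$

**Lemma 1:** Let $\theta\le\bar\theta$, and consider $M\le n$ slots started from the profile $\mu$. Put $\bar D=2M\|d\|+4L\sqrt M$. For large $n$, outside a negligible event, for all $t\le M+1$,

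$$\|X_t\|\le L\sqrt M,\qquad \|D_t\|\le\bar D,\qquad \|D_t-(t-1)d-\nabla X_t\|\le2n^{-\eta}\bar D .$$

*Proof:* A Hilbert-space martingale started at zero, with $M$ increments of norm at most $c$, reaches norm $r$ with probability at most $2e^{-r^2/(2Mc^2)}$ [11, Theorem 3.5]. This gives the first bound. The other two follow from $2\theta M\le 2n^{-\eta}\le1/2$ and the identity

$$D_t=(t-1)d+\nabla X_t+\theta\sum_{s<t}\nabla D_s .\qquad\square$$

We also need a standard inequality of Nash type.

**Lemma 2:** Every profile satisfies $\|\mu\|_\infty\le\|\nabla\mu\|^{2/3}$.

*Proof:* We have $2\|\mu\|_\infty^2\le\sum_k|\mu_{k+1}^2-\mu_k^2|\le2\|d\|\,\|\mu\|\le2\|d\|\,\|\mu\|_\infty^{1/2}$. □

### C. The Estimator

The first $m=\lceil n/L\rceil$ packets form a pilot sample. Let $\hat\mu$ be their empirical distribution, and let $\hat d=\nabla\hat\mu$. Renumber the remaining packets as $t=1,\dots,M$, where $M=n-m$. Compute $D_t$ from these packets only, and put $c_t=2t-M-1$. The pilot selects one of two estimating functions.

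*Rough case:* $\|\hat d\|>L^2n^{-1/2}$. Use the drift alone:

$$\Psi(\vartheta)=\sum_tc_t\langle\hat d,\ \delta_{Y_t}-\vartheta D_t\rangle.\tag{3}$$

*Smooth case:* $\|\hat d\|\le L^2n^{-1/2}$. Put $\tau=n^{-1/3}/L$ and $\ell=\lceil n^{1/6}\rceil$. Let $v$ equal $\hat\mu+\tau$ at the multiples of $\ell$ and be linear between them. With $w_k=1/v_k$, define

$$h(f,f')=\sum_kw_k(f_{k+1}f'_k-f_kf'_{k+1}).$$

This is an antisymmetric form on sequences that are constant outside a finite set. It gives positive weight to descending pairs and negative weight to ascending ones. With $\mathbf 1$ the constant sequence, set

$$\Psi(\vartheta)=\sum_{s<t}h(Z_s(\vartheta),Z_t(\vartheta)),\qquad Z_t(\vartheta)=\delta_{Y_t}-\vartheta D_t+\tau\mathbf 1.\tag{4}$$

By (1), the conditional mean of $Z_t(\theta)$ does not depend on $t$. Antisymmetry then gives $\mathbb E\Psi(\theta)=0$ exactly, whatever the profile.

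In both cases the estimator is

$$\hat\theta=\inf\{\vartheta\in[0,\bar\theta]:\Psi(\vartheta)\le0\},\qquad \hat N=1/\hat\theta,\tag{5}$$

with $\hat\theta=\bar\theta$ if the set is empty.

## IV. A MINIMAX PERFORMANCE ANALYSIS

### A. The Minimax Risk and the Packet Threshold

Let $B=B(n)\in\mathbb N\cup\{\infty\}$ bound the number of distinct initial levels. Throughout, we assume $Bn^{-1/3}\to\gamma\in(0,\infty]$. The unrestricted problem is $B=\infty$. Define

$$J(\gamma)=\min_{0<x\le\gamma}\Big\{\frac{\pi^2}{3x^2}+\frac x4\Big\}.$$

The unconstrained minimizer is $\gamma_*=2(\pi^2/3)^{1/3}$, and $J(\gamma)=(3\pi)^{2/3}/4$ for $\gamma\ge\gamma_*$.

**Theorem 1:** Suppose that $n^{1+\eta}\le N_0=o(n^{7/6})$. Then

$$\inf_{\tilde\theta}\ \sup\ \mathbb E\Big(\tilde\theta-\frac1N\Big)^2=\frac{1+o(1)}{J(\gamma)\,n^{7/3}},$$

where the infimum is over all estimators and the supremum is over networks with $N\ge N_0$ and at most $B$ initial levels. The estimator (5) attains this value. With no restriction on the levels, the constant $1/J(\infty)$ equals $4(3\pi)^{-2/3}$.

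**Corollary 1:** Let the integer $N_0$ tend to infinity, and let $n$ depend on $N_0$. An estimator with $\tilde N/N\to1$ in probability, uniformly over all networks with $N_0\le N\le2N_0$, exists if and only if $n/N_0^{6/7}\to\infty$.

### B. Bounds on the Risk

Both results follow from two propositions.

**Proposition 1:** Uniformly over networks with $N\ge n^{1+\eta}$ and at most $B$ initial levels,

$$\mathbb E(\hat\theta-1/N)^2\le\frac{1+o(1)}{J(\gamma)\,n^{7/3}}.$$

*Proof:* See the Appendix. □

**Proposition 2:** Let $\Theta\subset(0,\bar\theta]$ be a closed interval of length $\Delta>0$, which may depend on $n$. Every estimator $\tilde\theta$ with values in $\Theta$ satisfies

$$\sup\mathbb E(\tilde\theta-\theta)^2\ge\frac1{(J(\gamma)+o(1))n^{7/3}+4\pi^2\Delta^{-2}}-o(\Delta^2).$$

The supremum is over real $\theta\in\Theta$ and over networks with $N=\lceil1/\theta\rceil$ sensors and at most $B$ initial levels. The error terms do not depend on $\tilde\theta$.

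*Proof:* See the Appendix. □

*Proof of Theorem 1:* Proposition 1 is the upper bound. For the lower bound, fix $A>0$ and take $\Theta=[1/N_0-An^{-7/6},\,1/N_0]$. Projecting an estimator onto $\Theta$ does not increase its distance from $\theta$. Also, $|1/\lceil1/\theta\rceil-\theta|\le\theta^2\le n^{-2}$. By Proposition 2, the lower limit of $n^{7/3}$ times the minimax risk is at least $1/(J(\gamma)+4\pi^2A^{-2})$. Let $A\to\infty$. □

*Proof of Corollary 1:* Suppose that $n/N_0^{6/7}\to\infty$. Discard packets if necessary so that $n\le N_0^{9/10}$, and take $\eta=1/9$. Proposition 1 gives $\mathbb E(N\hat\theta-1)^2=O(N_0^2n^{-7/3})\to0$.

Otherwise $n\le CN_0^{6/7}$ along a subsequence. Extra packets cannot hurt, so assume $n=\lceil CN_0^{6/7}\rceil$. Take $\Theta=[1/(2N_0),1/N_0]$. Proposition 2 bounds the risk below by a positive multiple of $\Delta^2$. For a uniformly consistent $\tilde N$, the projection of $1/\tilde N$ onto $\Theta$ would have risk $o(\Delta^2)$. □

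Theorem 1 also holds for finite batteries, provided every sensor can initially send at least $r=\lceil1+2/\eta\rceil$ packets. The probability that some sensor is chosen $r$ times is at most $N(n/N)^r\le1/n$. Exhaustion therefore adds at most $\bar\theta^2/n=o(n^{-7/3})$ to the risk of (5). The networks in the lower bound can be shifted upward by $n$ levels.

## V. NUMERICAL VALUES

The following are values of the asymptotic constant, not simulation results.

| $\gamma$ | 0.5 | 1 | 2 | $\ge\gamma_*\approx2.975$ |
|---|---|---|---|---|
| $J(\gamma)$ | 13.28 | 3.540 | 1.322 | 1.115 |

At $\gamma_*$, the drift term $\pi^2/(3x^2)$ supplies one third of $J$, and the pair term $x/4$ supplies two thirds.

For fixed $\varepsilon$ and $N\to\infty$, Proposition 1 guarantees a relative root mean squared error of at most $(1+o(1))\varepsilon$ for $\hat\theta$ when $n\approx0.954\,(N/\varepsilon)^{6/7}$. With IDs, counting coincident pairs achieves this with about $\sqrt{2N}/\varepsilon$ packets. The anonymous sample is thus a vanishing fraction of the network, but the fraction decreases only as $N^{-1/7}$.

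## VI. CONCLUSIONS

The energy spent on reporting is enough to count an anonymous network from a sublinear sample, whatever its initial levels. In the worst case, removing the IDs raises the sample exponent from $1/2$ to $6/7$.

The analysis relies on uniform access and on an exact unit cost per packet. We have not determined the minimax risk when $B=o(n^{1/3})$ or when $n$ is comparable to $N$.

## APPENDIX

### Proof of Proposition 1

We always have $|\hat\theta-\theta|\le\bar\theta$. Moreover, (5) implies that

$$-\Psi'\ge s>0\ \text{ on }[0,\bar\theta]\quad\Longrightarrow\quad|\hat\theta-\theta|\le|\Psi(\theta)|/s.\tag{6}$$

We will use $\sum_t c_t=0$ and $\sum_t c_t^2=2\sum_t c_t(t-1)=(M^3-M)/3$.

**1) The pilot.** Let $\mu^0$ be the initial profile and $\mu$ the profile after the pilot. Put $d=\nabla\mu$ and $e=\hat\mu-\mu$. Apply Lemma 1 to the pilot, whose variables we write as $X^0_t,D^0_t$, and let $D^*=\max_{t\le m+1}\|D^0_t\|$.

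Since $\mu=\mu^0+\theta D^0_{m+1}$, we have $D^*\le2m(\|d\|+2\theta D^*)+4L\sqrt m$. Hence $D^*\le4m\|d\|+8L\sqrt m$. Also,

$$e=\frac{X^0_{m+1}}m+\frac\theta m\sum_{t\le m}(D^0_t-D^0_{m+1}).$$

Outside a negligible event, therefore,

$$\max\{\|e\|,\|\mu-\mu^0\|\}\le\frac L{\sqrt m}+2\theta D^*\le2L^{3/2}n^{-1/2}+n^{-\eta}\|d\|.\tag{7}$$

From now on we condition on a pilot that satisfies (7). The remaining $M$ packets follow (1) with initial profile $\mu$. Let $\mathcal E$ be the event on which the bounds of Lemma 1 hold for them.

**2) The rough case.** Here (7) gives $\|\hat d-d\|=o(\|d\|)$ and $\|d\|\ge L^2n^{-1/2}/2$. On $\mathcal E$ we then have $\|D_t-(t-1)d\|=o(n\|d\|)$, so

$$-\Psi'=\sum_tc_t\langle\hat d,D_t\rangle=(1+o(1))\,n^3\|d\|^2/6.$$

By Lemma 2, on $\mathcal E$,

$$\|p_t\|_\infty\le\|d\|^{2/3}+\theta\|D_t\|=O(\|d\|^{2/3}).$$

Since $\Psi(\theta)=\sum_t c_t\langle\hat d,\xi_t\rangle$, inequality (2) gives $\mathbb E\Psi(\theta)^2=O(n^3\|d\|^{8/3})$. By (6), the risk is $O(n^{-3}\|d\|^{-4/3})$ plus a negligible contribution. This is $o(n^{-7/3})$.

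**3) The weights in the smooth case.** Put $\rho=n^{-1/12}$, $u=\mu+\tau\mathbf 1$ and $y=\nabla v$. Let $\Pi$ average over the blocks $\{i\ell,\dots,(i+1)\ell-1\}$, so that $y=\Pi\hat d$. By (7), the norms of $d$, $e$, $y$ and $\mu-\mu^0$ are all $\tilde O(n^{-1/2})$.

Cauchy–Schwarz gives $|v_k-u_k|\le\|e\|+\sqrt\ell\,\|d\|$, and $|v_k-v_{k'}|\le\sqrt\ell\,\|y\|$ for $|k-k'|\le\ell$. Together with Lemma 2, this yields

$$\tau\le v_k\le\tilde O(n^{-1/3}),\qquad \frac{u_k}{v_k}=1+\tilde O(\rho),\qquad\frac{v_{k'}}{v_k}=1+\tilde O(\rho)\quad(|k-k'|\le\ell).\tag{8}$$

Write $f^-_k=f_{k-1}$. The sum of $\nabla e$ over a block telescopes, and $y$ is constant on blocks. Hence

$$\|y-\Pi d\|+\|y-y^-\|\le2\ell^{-1/2}(\|e\|+\|y\|)=\tilde O(\rho n^{-1/2}).\tag{9}$$

Define $(Hf)_k=w_kf_{k+1}-w_{k-1}f_{k-1}$. Then $\|H\|\le2/\tau$, and $h(f,f')=\langle Hf,f'\rangle$ whenever $f'$ has finite support. The vector $g=Hu$ has finite support. Put

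$$G=\langle g,d\rangle,\qquad R=\sum_kv_kg_k^2,\qquad b=\sum_kw_k\mu_k .$$

By (8), $b$ is within powers of $L$ of $n^{1/3}$. We have the identity

$$g_k=w_kd_k+w_{k-1}d_{k-1}-u_kw_kw_{k-1}y_{k-1}.$$

With $z=d+d^--y$, (8) and (9) show that $\|g-wz\|=\tilde O(\rho n^{-1/6})$ and $\|g\|=\tilde O(n^{-1/6})$.

Let $\langle f,f'\rangle_w=\sum_k w_kf_kf'_k$, and let $\approx$ denote equality up to $\tilde O(\rho n^{-2/3})$. Then

$$\begin{aligned}2G-R&\approx2\langle z,d\rangle_w-\|z\|_w^2=\|d\|_w^2-\|d^--y\|_w^2\\&\approx\|d\|_w^2-\|d-y\|_w^2=\|y\|_w^2+2\langle d-y,y\rangle_w\approx\|y\|_w^2.\end{aligned}\tag{10}$$

The second approximation replaces $y$ by $y^-$ and shifts the weights by one. For the last, replace $w$ on each block by its value at the left endpoint. The vector $d$ can then be replaced by $\Pi d$, and (9) applies.

**4) The variance.** On $\mathcal E$, the norms of $X_t$ and $D_t$ are $\tilde O(n^{1/2})$. It follows from (1) and (8) that $p_t\le(1+o(1))v$ on $\mathcal E$. For every history,

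$$\langle w,p_t\rangle=b+\theta\sum_{s<t}(w_{Y_s-1}-w_{Y_s})=b+\tilde O(\rho n^{1/3}).\tag{11}$$

Since $Z_t(\theta)=u+\xi_t$, antisymmetry gives

$$\Psi(\theta)=\sum_t\langle c_tg+HX_t,\ \xi_t\rangle.$$

By (2),

$$\mathbb E(HX_t)_k^2\le\sum_{s<t}\mathbb E\big[w_k^2p_s(k+1)+w_{k-1}^2p_s(k-1)\big].$$

Multiply by $v_k$ and sum over $k$. By (8) and (11), the result is at most $(2+o(1))(t-1)b$. Now apply (2) to $\Psi(\theta)$ and bound $p_t$ by $(1+o(1))v$. The cross terms vanish because $\mathbb EX_t=0$. Thus

$$\mathbb E\Psi(\theta)^2\le(1+o(1))\Sigma,\qquad\Sigma\triangleq M^3R/3+M^2b.\tag{12}$$

**5) The slope.** Differentiating (4) gives

$$-\Psi'(\vartheta)=\sum_{s,t}\operatorname{sgn}(t-s)\,\big\langle g+H\xi_s+(\theta-\vartheta)HD_s,\ D_t\big\rangle .$$

On $\mathcal E$, the terms containing $\theta-\vartheta$ total $\tilde O(\bar\theta n^2\cdot n^{1/3}\cdot n)=\tilde O(n^{7/3-\eta})$. The vector

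$$\Gamma_t=c_tg+H\sum_s\operatorname{sgn}(t-s)\xi_s$$

has norm $\tilde O(n^{5/6})$. By Lemma 1, we may therefore replace $D_t$ by $(t-1)d+\nabla X_t$ at a further cost of $\tilde O(n^{7/3-\eta})$. What remains is

$$\sum_t\langle\Gamma_t,(t-1)d+\nabla X_t\rangle=\frac{M^3-M}6G+\sum_s\langle\alpha_s,\xi_s\rangle+\sum_{r,s}\omega_{rs}\langle H\xi_s,\nabla\xi_r\rangle .$$

Here $\omega_{rs}=\sum_{t>r}\operatorname{sgn}(t-s)$. The $\alpha_s$ are deterministic, with

$$\|\alpha_s\|=O\big(n^2(\|g\|+\|H\|\,\|d\|)\big)=\tilde O(n^{11/6}).$$

The terms with $r\ne s$ sum to $\sum_s\langle\alpha'_s,\xi_s\rangle$, where

$$\alpha'_s=\sum_{r<s}(\omega_{rs}H^*\nabla+\omega_{sr}\nabla^*H)\xi_r .$$

Since $|\omega_{rs}|\le n$, orthogonality gives $\mathbb E\|\alpha'_s\|^2=\tilde O(n^{11/3})$.

For the diagonal terms, note that $\omega_{ss}=M-s$ and $\langle H\delta_k,\nabla\delta_k\rangle=w_{k-1}$. By (8) and (11), on $\mathcal E$,

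$$\langle H\xi_s,\nabla\xi_s\rangle=w_{Y_s-1}+O(\|p_s\|_\infty/\tau)=b+\langle w,\xi_s\rangle+\tilde O(\rho n^{1/3}).$$

Consequently, on $\mathcal E$ and uniformly in $\vartheta\in[0,\bar\theta]$,

$$-\Psi'(\vartheta)=S+V+\tilde O\big(n^{7/3-\min(\eta,1/12)}\big),$$

where

$$S\triangleq M^3G/6+M^2b/2,\qquad V\triangleq\sum_s\langle\alpha_s+\alpha'_s+(M-s)w,\ \xi_s\rangle.$$

We have $\|p_s\|_\infty=\tilde O(n^{-1/3})$ on $\mathcal E$, so (2) gives $\mathbb EV^2=\tilde O(n^{13/3})$. By Chebyshev's inequality, except with probability $\tilde O(n^{-1/3})$,

$$-\Psi'\ge S-2n^{7/3}/L\quad\text{on }[0,\bar\theta].\tag{13}$$

**6) The worst profile.** We claim that

$$S-\Sigma/4\ge(J(\gamma)-o(1))\,n^{7/3}.\tag{14}$$

By (10), the left side equals $M^3\|y\|_w^2/12+M^2b/4+o(n^{7/3})$. We may assume $b\le4J(\gamma)n^{1/3}$, since otherwise (14) is immediate.

Let $\lambda=n^{-1/3}L^{-1/2}$ and $\mathcal A=\{k:v_k>\lambda\}$. Since $\tau=o(\lambda)$, we have $\mu_k=(1+o(1))v_k$ on $\mathcal A$. This has two consequences. First, $|\mathcal A|\le(1+o(1))b$. Second, $\mu^0_k>0$ on $\mathcal A$, because $\|\mu-\mu^0\|=o(\lambda)$; hence $|\mathcal A|\le B$.

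The $\mu$-mass outside $\mathcal A$ is at most $\lambda b=o(1)$. Therefore $\sum_{k\in\mathcal A}v_k=1+o(1)$, and $|\mathcal A|\to\infty$ by (8).

Put $f=(\sqrt v-\sqrt\lambda)_+$. Then $\|f\|\ge1-o(1)-\sqrt{\lambda|\mathcal A|}=1-o(1)$. By (8),

$$\|\nabla f\|^2\le\|\nabla\sqrt v\|^2=(1+o(1))\|y\|_w^2/4.$$

The least eigenvalue of the $i\times i$ tridiagonal matrix with entries $(-1,2,-1)$ is $4\sin^2(\pi/(2i+2))$. Applying this on each maximal interval of $\mathcal A$ gives $\|\nabla f\|^2\ge(\pi^2-o(1))/|\mathcal A|^2$. With $x=|\mathcal A|n^{-1/3}\le Bn^{-1/3}$, we obtain

$$\frac{M^3}{12}\|y\|_w^2+\frac{M^2}4b\ge(1-o(1))\,n^{7/3}\Big(\frac{\pi^2}{3x^2}+\frac x4\Big).$$

Continuity of $J$ proves (14).

In particular $S\ge(J(\gamma)-o(1))n^{7/3}$, so the bound in (13) is $(1-o(1))S$. By (6) and (12), the risk is at most

$$(1+o(1))\,\Sigma/S^2+\tilde O(n^{-1/3})\,\bar\theta^2.$$

The second term is $o(n^{-7/3})$. Since $(S-\Sigma/2)^2\ge0$, we have $\Sigma/S^2\le1/(S-\Sigma/4)$. Now (14) completes the proof. □

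### Proof of Proposition 2

We construct a family that is smooth in $\theta$ and close in total variation to real networks. We then bound its Fisher information.

**1) The family.** Let $K=\min\{B,\lfloor\gamma_*n^{1/3}\rfloor\}$. For $1\le k\le K-1$, put

$$\nu_k=\frac2K\sin^2\frac{\pi k}K,\qquad j_k=\min(k,K-k).$$

Then $\nu$ is a probability vector. Define

$$\nabla_0f=\sum_{k=2}^{K-1}f_k(\delta_{k-1}-\delta_k),$$

which is the version of $\nabla$ in which level 1 is absorbing. Since $K\asymp n^{1/3}$,

$$n\nu_k\asymp j_k^2,\qquad n|(\nabla_0\nu)_k|=O(j_k),\qquad\nu_{k\pm1}/\nu_k=1+O(1/j_k).$$

A Riemann sum for $\int_0^18\pi^2\cos^2(\pi x)\,dx$ gives

$$\sum_k(\nabla_0\nu)_k^2/\nu_k=(1+o(1))\,4\pi^2/K^2.\tag{15}$$

Let $\zeta_2,\dots,\zeta_{K-1}$ be independent standard normal variables conditioned to lie in $[-L,L]$. For $\theta\in(0,\bar\theta]$, define

$$\mu=\nu-\frac{n\theta}2\nabla_0\nu+\sqrt\theta\sum_{k=2}^{K-1}\zeta_ka_k,\qquad a_k=\sqrt{\nu_k/2}\,(\delta_{k-1}-\delta_k).$$

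The second term centers the drift. The third is chosen to cancel the information in unordered pairs of reports.

Let $A_t=\sum_{s<t}\delta_{Y_s}$. Let $\sigma$ be the first $t$ such that $|A_t(k)-(t-1)\nu_k|>L^2j_k$ for some $k$. The event $\{t<\sigma\}$ depends only on the reports before slot $t$, and not on $\theta$ or $\zeta$. Let $Q_{\theta,\zeta}$ be the law under which $Y_t$ has conditional distribution

$$q_t=\begin{cases}\mu+\theta\nabla_0A_t,&t<\sigma,\\ \nu,&t\ge\sigma.\end{cases}$$

For $t<\sigma$ we have $|q_t(k)-\nu_k|=\tilde O(\theta j_k+\sqrt{\theta\nu_k})$. Hence, for every history and every $\zeta$,

$$q_t(k)/\nu_k=1+\tilde O(n^{-\eta/2})/j_k.\tag{16}$$

In particular, $q_t$ and $\mu=q_1$ are positive probability vectors.

In this proof, write $\xi_t=\delta_{Y_t}-q_t$ and $X_t=\sum_{s<t}\xi_s$. By (16),

$$A_t(k)=(t-1)\nu_k+X_t(k)+\tilde O(n^{-\eta/2})\,j_k.\tag{17}$$

Freedman's inequality [12] states that a martingale started at zero, with increments bounded by 1 and total conditional variance at most $s$, reaches absolute value $r$ with probability at most $2e^{-r^2/(2s+2r)}$. Apply it to $X_t(k)$ with $s=O(j_k^2)$ and $r=L^2j_k/2$. A union bound over $k$ shows that $\{\sigma\le n\}$ is negligible.

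**2) Comparison with a real network.** Put $N=\lceil1/\theta\rceil$. Round down the cumulative sums of $N\mu$ to obtain integers $N_k\ge0$ with sum $N$ and $|N_k-N\mu_k|\le1$. Let $P_{\theta,\zeta}$ be the law of the reports from the network with $N_k$ sensors at level $k$. This network has fewer than $B$ initial levels.

Consider a history in $\{1,\dots,K-1\}$ with $t<\sigma$. We have $A_t(1)=\tilde O(1)$ and $|1/N-\theta|\le\theta^2$. The true profile $p_t$ is therefore supported on $\{0,\dots,K-1\}$ and satisfies

$$p_t(0)=\tilde O(\theta),\qquad|p_t(k)-q_t(k)|=\tilde O(\theta)\quad(1\le k\le K-1).$$

Thus $p_t(k)\ge\nu_k/2$ for $1\le k\le K-1$. Bounding the Kullback–Leibler divergence by the chi-square divergence gives

$$\mathrm{KL}(q_t\|p_t)\le\tilde O(\theta)+\tilde O(\theta^2)\sum_kn/j_k^2=\tilde O(\theta).$$

Let $Q'$ follow $q_t$ before $\sigma$ and $p_t$ from $\sigma$ on. The chain rule gives $\mathrm{KL}(Q'\|P_{\theta,\zeta})=\tilde O(n^{-\eta})$. The laws $Q'$ and $Q_{\theta,\zeta}$ can be coupled to agree unless $\sigma\le n$. By Pinsker's inequality,

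$$\sup_{\theta,\zeta}\|P_{\theta,\zeta}-Q_{\theta,\zeta}\|_{TV}\to0.\tag{18}$$

**3) The score of the mixture.** Let $\Lambda=\prod_tq_t(Y_t)$, and let $Q_\theta=\mathbb E_\zeta\Lambda$ be the mixture law. For smooth $\phi$, integration by parts against the truncated normal density gives

$$\mathbb E[\zeta_k\phi(\zeta_k)]=\mathbb E[\kappa(\zeta_k)\phi'(\zeta_k)],\qquad\kappa(z)=1-e^{(z^2-L^2)/2}.$$

Here $0\le\kappa\le1$ and $\mathbb E[1-\kappa(\zeta_k)]=O(Le^{-L^2/2})$. With all time indices at most $n$, direct differentiation gives

$$\partial_\theta\Lambda=\Lambda\sum_{t<\sigma}\frac{\big(\nabla_0(A_t-\frac n2\nu)\big)(Y_t)}{q_t(Y_t)}+\frac1{2\theta}\sum_k\zeta_k\,\partial_{\zeta_k}\Lambda,$$

$$\partial^2_{\zeta_k}\Lambda=2\theta\Lambda\sum_{r<t<\sigma}\frac{a_k(Y_r)\,a_k(Y_t)}{q_r(Y_r)\,q_t(Y_t)}.$$

It follows that $\partial_\theta Q_\theta=\mathbb E_\zeta[\Lambda U]$, where

$$U=\sum_{t<\sigma}\frac{F_t(Y_t)}{q_t(Y_t)},\qquad F_t=\nabla_0f_t,\qquad f_t(k)=A_t(k)-\frac n2\nu_k+\kappa(\zeta_k)T_t(k),$$

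and, for $2\le k\le K-1$,

$$T_t(k)=\sqrt{\frac{\nu_k}2}\sum_{r<t}\frac{a_k(Y_r)}{q_r(Y_r)}=\frac12\sum_{r<t}\Big[\frac{\nu_k\,\xi_r(k-1)}{q_r(k-1)}-\frac{\nu_k\,\xi_r(k)}{q_r(k)}\Big].$$

The score of $Q_\theta$ is thus the conditional expectation of $U$ given the reports. Given $\zeta$, the terms of $U$ are martingale differences, because $F_t$ depends only on the past and has sum zero. By Jensen's inequality and (16), the Fisher information of $Q_\theta$ satisfies

$$I(\theta)\le\mathbb EU^2\le(1+o(1))\sum_{t=1}^n\sum_k\mathbb EF_t(k)^2/\nu_k.\tag{19}$$

**4) The information.** The ratios $\nu_k/q_r(k-1)$ and $\nu_k/q_r(k)$ are both $1+O(1/j_k)$. Hence $T_t(k)$ differs from $\frac12(X_t(k-1)-X_t(k))$ by a martingale with second moment $O(n\nu_k/j_k^2)=O(1)$. Since $|T_t(k)|=O(n)$, replacing $\kappa$ by 1 changes $f_t(k)$ by $o(1)$ in mean square. Using (17), we get

$$f_t(k)=\Big(t-1-\frac n2\Big)\nu_k+\frac{X_t(k)+X_t(k-1)}2+e_t(k),$$

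with $\mathbb Ee_t(k)^2=O(1)+\tilde O(n^{-\eta})j_k^2$. For $2\le k\le K-2$, therefore,

$$F_t(k)=\Big(t-1-\frac n2\Big)(\nabla_0\nu)_k+\frac{X_t(k+1)-X_t(k-1)}2+e_t(k+1)-e_t(k).$$

For $k=1$ and $k=K-1$, we have $\mathbb EF_t(k)^2=O(1)$. Since $1/\nu_k\asymp n/j_k^2$, these two levels and the error terms contribute $O(n^2)+\tilde O(n^{7/3-\eta})$ to the sum in (19).

The martingale $X_t(k+1)-X_t(k-1)$ has mean zero and second moment at most $(t-1)\nu_k(2+O(1/j_k))$. By (15), the first two terms of $F_t(k)$ together contribute at most

$$(1+o(1))\Big(\frac{n^3}{12}\cdot\frac{4\pi^2}{K^2}+\frac{n^2K}4\Big).$$

We have $Kn^{-1/3}\to\min(\gamma,\gamma_*)$. Minkowski's inequality now gives, uniformly in $\theta\in(0,\bar\theta]$,

$$I(\theta)\le(J(\gamma)+o(1))\,n^{7/3}.$$

**5) Conclusion.** Give $\theta$ the sine-squared density on $\Theta$, which vanishes at both endpoints and has Fisher information $4\pi^2/\Delta^2$. The van Trees inequality [13] bounds the Bayes mean squared error below by the reciprocal of the sum of the prior information and the average model information. Under $Q_\theta$, every estimator therefore has Bayes risk at least

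$$\frac1{(J(\gamma)+o(1))n^{7/3}+4\pi^2\Delta^{-2}}.$$

The loss of an estimator with values in $\Theta$ is at most $\Delta^2$. By (18), replacing $Q_{\theta,\zeta}$ by $P_{\theta,\zeta}$ changes its Bayes risk by $o(\Delta^2)$. The supremum over networks is at least this Bayes risk. □
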